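# Elementary Proofs of the Robust Reformulations of Two-Stage Linear Regret Minimization and of Their Affine Exactness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poursoltani and Delage showed that two-stage linear worst-case regret minimization problems, with polyhedral uncertainty in either the right-hand side or the objective, are equivalent to two-stage robust linear programs under suitable feasibility, boundedness and sign assumptions. They also identified three settings in which affine decision rules solve these programs exactly. This paper gives short, self-contained proofs of both results under the original hypotheses. The four reformulations follow from one identity. Exactness follows by interpolating on simplices, and none of the three theorems on affine decision rules used in the original argument is needed. The only tools are elementary convexity and linear programming duality.

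## 1 Introduction

A decision maker who has no distribution for the uncertain data can judge a decision by how far it may fall short of the best one in hindsight. This criterion goes back to Savage (1951), and the shortfall can be measured in absolute or relative terms (Kouvelis and Yu, 1996). It is hard to optimize even for linear programs with interval objective coefficients (Averbakh and Lebedev, 2005).

Poursoltani and Delage (2019), henceforth PD, made the methods of adjustable robust optimization available for this criterion. Their main result has two parts. First, absolute and relative regret problems can be written as two-stage linear robust optimization (TSLRO) problems with fixed recourse (their Propositions 2, 4, 5 and 6). Second, under structural conditions, the affine decision rules of Ben-Tal et al. (2004) lose nothing in these problems (their Propositions 7, 8 and 10). We prove both parts, with the following simplifications.

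- We derive all four reformulations from one lemma, which replaces a bound on regret with a system of linear inequalities. The two types of regret are two choices of its parameters, so each exactness condition also needs only one proof.
- With right-hand side uncertainty and an affine hindsight profit, we construct an optimal affine rule by interpolation. This covers simplex uncertainty sets and, for sums of concave piecewise linear profits, PD's three budgeted cases.
- With objective uncertainty and a simplex of feasible decisions, we write down an optimal affine rule in terms of Farkas multipliers. The simplex may have any dimension.

For the first part, the gain is the removal of repetition. For the second, it is the removal of the outside theorems that carried the difficulty. Statement numbers and comparisons refer to PD's preprint of July 2019. The cost-minimization variants in its appendix are not treated here.

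Section 2 reviews earlier work. Section 3 presents the models and the lemma. Sections 4 and 5 deal with absolute and relative regret, and Section 6 with affine decision rules.

## 2 Literature Review

The liftings that we use are those of PD, who credit Ning and You (2018) with an exact reformulation for absolute regret and right-hand side uncertainty. Bertsimas and Dunning (2020) study related reformulations of relative objectives. Weighting the hindsight profit by a parameter is the adjustable regret of Lan (2021, 2023), who uses it to analyze competitive ratios and to obtain maximin reformulations of linear programs.

For exactness, PD rely on three results. Bertsimas and Goyal (2012) prove that affine rules are optimal over a simplex, and we repeat their interpolation argument. Bertsimas and de Ruiter (2016) show that affine rules perform equally well on a TSLRO problem and on its dualized form. Ardestani-Jaafari and Delage (2016) treat sums of piecewise linear functions by relating affine rules to the relaxation of a mixed-integer program. Our proofs bypass the last two results (see Table 1).

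Two other works are close to our arguments. Leclère (2026) characterizes when affine rules are exact for all right-hand sides over a compact convex set. His sufficiency proof combines a duality theorem for affine rules with a factorization over a simplicial cone, and he attributes the covering case to El Housni and Goyal (2017). Our Proposition 6 applies the same kind of factorization directly to the slack of the regret bound, so it needs neither that duality theorem nor compactness. Iancu et al. (2013) connect affine policies with supermodularity and the standard triangulation of the cube. We borrow this idea for the additive case of Proposition 8. There, the interpolants are the greedy vectors of Edmonds (1970), and the averaging step is a form of the separation argument in Lovász (1983). Both steps are proved below.

**Table 1: Structure of the Proofs**

| Result in PD | Original route | Present route |
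|---|---|---|
| Propositions 2, 4, 5, 6 | Four derivations | Lemma 1 (Propositions 2–4) |
| Proposition 7 | Bertsimas and Goyal | Interpolation (Proposition 5) |
| Proposition 8 | Dualization, Bertsimas and de Ruiter, Bertsimas and Goyal | Explicit rule (Proposition 6) |
| Proposition 10 | Three substitutions, Ardestani-Jaafari and Delage | Interpolation and averaging (Proposition 8) |

## 3 Two-stage Linear Models and Their Liftings

Let $\mathcal X=\{x\mid Wx\le v\}$ and $\mathcal U=\{\zeta\mid P\zeta\le q\}$. The profit of $x$ in scenario $\zeta$ and the hindsight profit are

$$h(x,\zeta):=\sup_y\{c^Tx+d(\zeta)^Ty\mid Ax+By\le\Psi\zeta+\psi\},\qquad h^*(\zeta):=\sup_{x\in\mathcal X}h(x,\zeta),$$

where $d(\zeta)=D\zeta+d$. Uncertainty is in the *right-hand side* if $D=0$ and in the *objective* if $\Psi=0$. A difference of two equal infinities is read as $-\infty$, which agrees with PD's sup–inf interpretation of regret.

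A TSLRO problem maximizes a worst-case objective over a first-stage decision and a recourse policy, subject to constraints that must hold in every scenario. Its first-stage set and uncertainty set are polyhedra. Its objective and constraints are affine in the decisions and, separately, in the scenario, and the coefficients of the recourse are constant.

We number the assumptions as PD do. The first four also apply to a TSLRO problem, with $h$ the optimal value of its recourse problem.

- **Assumption 1.** Some $(x,\zeta)\in\mathcal X\times\mathcal U$ admits a feasible recourse.
- **Assumption 2.** Every $(x,\zeta)\in\mathcal X\times\mathcal U$ admits a feasible recourse.
- **Assumption 3.** For each $x\in\mathcal X$, some $\zeta\in\mathcal U$ has $h(x,\zeta)<\infty$.
- **Assumption 4.** For each $x\in\mathcal X$, $\inf_{\zeta\in\mathcal U}h(x,\zeta)>-\infty$.
- **Assumption 5.** $\sup_{\zeta\in\mathcal U}h^*(\zeta)<\infty$.
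- **Assumption 6.** $h\ge0$ on $\mathcal X\times\mathcal U$. This implies Assumption 2.
- **Assumption 7.** Some $x\in\mathcal X$ has $h(x,\zeta)>0$ for all $\zeta\in\mathcal U$.

Assumption 1 is in force throughout. We use three textbook forms of linear programming duality (Schrijver, 1986).

- *Strong duality.* A feasible linear program has the same value as its dual, and a finite value is attained.
- *Farkas' lemma.* An affine function that is nonnegative on a nonempty polyhedron $\{z\mid Gz\le g\}$ equals $\mu^T(g-Gz)+\kappa$ for some $\mu\ge0$ and $\kappa\ge0$.
- *The minimax theorem.* If finitely many affine functions have a nonnegative maximum at each point of a polytope, then some convex combination of them is nonnegative on that polytope.

For each model we now define a lifted scenario $\xi\in\mathcal U'$, a recourse $w\in\mathcal R(x,\zeta)$, and expressions $\pi^*$ and $\pi$ that stand for $h^*$ and $h$. We call $\xi$ a *lift* of its first component $\zeta$.

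### 3.1 The Case of Right-Hand Side Uncertainty

The lift contains a hindsight solution, and the recourse is the original one, $w=y$:

$$\begin{aligned}
\mathcal U'&:=\{(\zeta,x',y')\mid \zeta\in\mathcal U,\ x'\in\mathcal X,\ Ax'+By'\le\Psi\zeta+\psi\}, & \pi^*&:=c^Tx'+d^Ty',\\
\mathcal R(x,\zeta)&:=\{y\mid Ax+By\le\Psi\zeta+\psi\}, & \pi&:=c^Tx+d^Ty.
\end{aligned}$$

By definition, $h^*(\zeta)$ is the supremum of $\pi^*$ over the lifts of $\zeta$, and $h(x,\zeta)$ is the supremum of $\pi$ over the recourse.

### 3.2 The Case of Objective Uncertainty

In this case we always impose Assumption 2. Write the set $\mathcal Z:=\{(x',y')\mid Ax'+By'\le\psi,\ Wx'\le v\}$ as $\{z\mid Gz\le g\}$. The lift and the recourse are now dual solutions:

$$\begin{aligned}
\mathcal U'&:=\{(\zeta,\rho)\mid\zeta\in\mathcal U,\ \rho\ge0,\ B^T\rho=d(\zeta)\}, & \pi&:=c^Tx+(\psi-Ax)^T\rho,\\
\mathcal R(x,\zeta)&:=\{w\ge0\mid G^Tw=(c,d(\zeta))\}, & \pi^*&:=g^Tw.
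\end{aligned}$$

By strong duality, $h(x,\zeta)$ is the infimum of $\pi$ over the lifts of $\zeta$, and $h^*(\zeta)$ is the infimum of $\pi^*$ over the recourse. (The constraint $\rho\ge0$ is used in PD's proof but is missing from their display (21).)

### 3.3 Certificates of Bounded Regret

Let $x\in\mathcal X$, $r\in\mathbb R$ and $\beta>0$. We also allow $\beta=0$ when $h^*$ is finite on $\mathcal U$. A *certificate for $(x,\beta,r)$* is a policy $w(\cdot)$ such that

$$w(\xi)\in\mathcal R(x,\zeta)\quad\text{and}\quad\beta\pi^*-\pi\le r\qquad\text{for all }\xi\in\mathcal U'. \tag{1}$$

**Lemma 1.** *In either model, $(x,\beta,r)$ has a certificate if and only if $\beta h^*(\zeta)-h(x,\zeta)\le r$ for all $\zeta\in\mathcal U$.*

*Proof.* Fix $\zeta$. One of $\pi^*,\pi$ depends only on the lift, and the other depends only on the recourse. The two optimizations therefore separate:

$$\sup_{\xi\text{ lift of }\zeta}\ \inf_{w\in\mathcal R(x,\zeta)}(\beta\pi^*-\pi)=\beta h^*(\zeta)-h(x,\zeta).$$

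If the two terms on the right are the same infinity, then either $\zeta$ has no lift or the inner infimum is $-\infty$, so the identity still holds. The inner problem is a linear program, so its value is at most $r$ exactly when some feasible $w$ has value at most $r$. Choosing such a $w$ for each $\xi$ is the same as choosing a certificate. □

## 4 TSLRO Reformulations of Absolute Regret

The worst-case absolute regret of $x$ is $\sup_{\zeta\in\mathcal U}\{h^*(\zeta)-h(x,\zeta)\}$.

**Proposition 2.** *Suppose that Assumption 1 holds and, if uncertainty is in the objective, that Assumption 2 holds. Minimizing worst-case absolute regret is then equivalent to the TSLRO problem*

$$\underset{x\in\mathcal X,\ w(\cdot)}{\text{maximize}}\ \ \inf_{\xi\in\mathcal U'}(\pi-\pi^*)\quad\text{subject to}\quad w(\xi)\in\mathcal R(x,\zeta),\ \forall\xi\in\mathcal U'. \tag{2}$$

*Specifically, the value of each $x$ in (2) is minus its worst-case regret. Moreover:*

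*(a) With right-hand side uncertainty, (2) satisfies Assumption 1. It inherits Assumption 2, and it satisfies Assumption 3 if the original model satisfies Assumptions 2 and 3.*

*(b) With objective uncertainty, (2) satisfies Assumptions 1–3 if the original model satisfies Assumption 5.*

*(c) In both cases, (2) satisfies Assumption 4 if the original model satisfies Assumptions 4 and 5.*

*Proof.* By Lemma 1 with $\beta=1$, for every real $r$, the worst-case regret of $x$ is at most $r$ exactly when some feasible policy has value at least $-r$. This proves the equivalence.

(a) A feasible triple $(x,\zeta,y)$ gives the lift $(\zeta,x,y)$ and the recourse $y$. The recourse constraints are unchanged. Under Assumption 2, the scenario given by Assumption 3 has a lift, and there the recourse value is $h(x,\zeta)-\pi^*<\infty$.

(b) Both $h$ and $h^*$ are finite. By strong duality, every scenario has a lift and every recourse problem has a finite value.

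(c) The recourse value at a lift of $\zeta$ is at least $h(x,\zeta)-h^*(\zeta)\ge\inf_{\mathcal U}h(x,\cdot)-\sup_{\mathcal U}h^*>-\infty$. □

Written out for the two models, (2) gives PD's problems (16) and (20).

## 5 TSLRO Reformulations of Relative Regret

Under Assumptions 5 and 6 we have $0\le h\le h^*<\infty$. The worst-case relative regret of $x$ is $\sup_{\zeta\in\mathcal U}(h^*(\zeta)-h(x,\zeta))/h^*(\zeta)$, with $0/0:=0$, and it lies in $[0,1]$. It is at most $t\in[0,1]$ exactly when $(1-t)h^*-h(x,\cdot)\le0$ on $\mathcal U$. Lemma 1 thus gives

$$x\text{ has worst-case relative regret at most }t\iff(x,1-t,0)\text{ has a certificate}. \tag{3}$$

### 5.1 The Case of Right-Hand Side Uncertainty

**Proposition 3.** *Under Assumptions 1, 5 and 6, minimizing worst-case relative regret is equivalent to the TSLRO problem*

$$\underset{x\in\mathcal X,\ t\in[0,1],\ w(\cdot)}{\text{maximize}}\ -t\quad\text{subject to}\quad w(\xi)\in\mathcal R(x,\zeta),\ \ (1-t)\pi^*\le\pi,\ \ \forall\xi\in\mathcal U'. \tag{4}$$

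*This problem satisfies Assumption 1. It satisfies Assumption 2 only if every $x\in\mathcal X$ has zero regret.*

*Proof.* The equivalence is (3), and the recourse is fixed because $\pi^*$ depends only on $\xi$. Assumption 1 holds because $\mathcal U'\ne\emptyset$ and $t=1$ is feasible. Assumption 2 would make $t=0$ feasible for every $x$. □

### 5.2 The Case of Objective Uncertainty

**Proposition 4.** *Under Assumptions 1, 5, 6 and 7, minimizing worst-case relative regret is equivalent to the TSLRO problem*

$$\begin{aligned}\underset{u\ge1,\ W\chi\le uv,\ w(\cdot)}{\text{maximize}}\quad&-u\\ \text{subject to}\quad&w(\xi)\ge0,\quad G^Tw(\xi)=(c,d(\zeta)),&&\forall\xi\in\mathcal U',\\ &g^Tw(\xi)\le c^T\chi+(u\psi-A\chi)^T\rho,&&\forall\xi\in\mathcal U'.\end{aligned} \tag{5}$$

*An optimal solution gives the decision $x=\chi/u$, whose regret is $1-1/u$. Problem (5) satisfies Assumption 1. It satisfies Assumption 2 only if every $x\in\mathcal X$ has zero regret.*

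*Proof.* For $t<1$, divide the certificate inequality in (3) by $1-t$, and set $u:=1/(1-t)$ and $\chi:=ux$. This gives (5), so it remains to find a decision with regret below 1.

Take $x$ as in Assumption 7. The linear program $\min_{\xi\in\mathcal U'}\pi$ is feasible and takes only positive values, so it attains a minimum $\delta>0$. Hence $h(x,\cdot)\ge\delta$, and the regret of $x$ is at most $1-\delta/\sup_{\mathcal U}h^*<1$.

In particular, (5) is feasible and $\mathcal U'\neq\emptyset$, which gives Assumption 1. Assumption 2 would make $(u,\chi)=(1,x)$ feasible for every $x$. □

Problems (4) and (5) are PD's problems (26) and (29).

## 6 Exactness of Affine Decision Rules

We say that *affine rules are exact* if every triple $(x,\beta,r)$ that has a certificate has an affine one. With objective uncertainty, only $\beta>0$ is needed. When this holds, restricting $w(\cdot)$ to affine rules changes neither the value of any $x$ in (2) nor the feasible first-stage decisions in (4) and (5). Affine rules are then optimal for both types of regret, under the hypotheses of Propositions 2–4.

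A *simplex* is the convex hull of finitely many affinely independent points. It need not be full-dimensional.

**Proposition 5.** *With right-hand side uncertainty, if $h^*$ is a real affine function on $\mathcal U$ and $\mathcal U$ is a simplex, then affine rules are exact.*

*Proof.* Let $(x,\beta,r)$ have a certificate, and define the affine function $L:=\beta h^*-r$. By Lemma 1, $L\le h(x,\cdot)\le h^*$ on $\mathcal U$. Since $\pi^*\le h^*(\zeta)$ on $\mathcal U'$, it suffices to find an affine $y(\cdot)$ with

$$Ax+By(\zeta)\le\Psi\zeta+\psi\quad\text{and}\quad c^Tx+d^Ty(\zeta)\ge L(\zeta)\qquad\text{for all }\zeta\in\mathcal U. \tag{6}$$

Choose an optimal recourse at each vertex of $\mathcal U$ and interpolate affinely. The inequalities in (6) are then affine in $\zeta$ and hold at the vertices, so they hold on $\mathcal U$. □

With objective uncertainty, we interpolate the slack of the regret bound instead of the recourse.

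**Proposition 6.** *With objective uncertainty and under Assumptions 1 and 2, if $\mathcal Z$ is a simplex, then affine rules are exact.*

*Proof.* Let $(x,\beta,r)$ have a certificate, with $\beta>0$. For $z=(x',y')$, define

$$s(\rho,z):=\frac{\pi+r}{\beta}-c^Tx'-\rho^TBy',$$

which is affine in each argument. For $(\zeta,\rho)\in\mathcal U'$ and $z\in\mathcal Z$, we have $c^Tx'+\rho^TBy'\le h^*(\zeta)\le(\pi+r)/\beta$ by weak duality and (1). Hence $s(\rho,z)\ge0$.

Let $z_j$ be the vertices of $\mathcal Z$, and extend the barycentric coordinates to affine functions $b_j$ on the whole space. The interpolation error $s(\rho,z)-\sum_js(\rho,z_j)b_j(z)$ is affine in each argument and vanishes whenever $z\in\mathcal Z$. Therefore

$$s(\rho,z)=\sum_js(\rho,z_j)\,b_j(z)+\varepsilon_0(z)+\sum_{i\ge1}\rho_i\,\varepsilon_i(z),$$

where the $\varepsilon_i$ are affine and vanish on $\mathcal Z$. (They vanish identically if $\mathcal Z$ is full-dimensional.)

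Each term on the right has the form $\omega_l(\rho)\varphi_l(z)$, with both factors affine, $\omega_l\ge0$ on $\mathcal U'$ and $\varphi_l\ge0$ on $\mathcal Z$. By Farkas' lemma, $\varphi_l(z)=\mu_l^T(g-Gz)+\kappa_l$ with $\mu_l\ge0$ and $\kappa_l\ge0$. Define

$$w(\rho):=\sum_l\omega_l(\rho)\,\mu_l .$$

This rule is affine and nonnegative on $\mathcal U'$. For all $z$, it satisfies

$$s(\rho,z)=w(\rho)^T(g-Gz)+\sum_l\omega_l(\rho)\kappa_l .$$

On $\mathcal U'$, comparing the coefficients of $z$ gives $G^Tw(\rho)=(c,B^T\rho)=(c,d(\zeta))$. Comparing the constant terms gives $g^Tw(\rho)\le(\pi+r)/\beta$. Thus $w$ is a certificate. □

Allowing lower-dimensional simplices lets us deduce PD's knapsack application directly. We take the weights to be positive, so that the feasible set is a simplex.

**Corollary 7.** *Affine rules are exact for the continuous knapsack problem with profit $d(\zeta)^Tx$ and $\mathcal X=\{x\ge0\mid a^Tx\le a_0\}$, where $a>0$ and $a_0\ge0$.*

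*Proof.* Take $c=0$ and the recourse constraint $y=x$. Then $\mathcal Z=\{(x,x)\mid x\in\mathcal X\}$ is a simplex. □

We finally consider profits of the form

$$h(x,\zeta)=\sum_iF_i(\zeta),\qquad F_i(\zeta):=\min_k\{\alpha_{ik}(x)^T\zeta+\eta_{ik}(x)\}, \tag{7}$$

where $\alpha_{ik}$ and $\eta_{ik}$ are affine in $x$. The recourse problem maximizes $\sum_iy_i$ subject to $y_i\le\alpha_{ik}(x)^T\zeta+\eta_{ik}(x)$ for all $i$ and $k$. Here $\Psi$ may depend on $x$. If it does, $\mathcal U'$ is defined with $\Psi(x')$ and need not be a polyhedron, but the proofs of Lemma 1 and Proposition 5 apply unchanged.

Scenarios are written as $\zeta=\zeta^+-\zeta^-\in\mathbb R^n$, and the uncertainty set is the budgeted set

$$\mathcal U_\pm:=\Big\{(\zeta^+,\zeta^-)\ge0\ \Big|\ \zeta^++\zeta^-\le\mathbf 1,\ \sum_\ell(\zeta^+_\ell+\zeta^-_\ell)=\Gamma\Big\}.$$

**Proposition 8.** *Let $h$ be as in (7), and let $h^*$ be a real affine function on the budgeted set. Rules that are affine in $(\zeta^+,\zeta^-)$ are exact in each of the following cases:*

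*(i) $\Gamma=1$;*

*(ii) $\Gamma=n$ and $\alpha_{ik}(x)=\bar\alpha_{ik}(x)\sum_{\ell<i}\hat\alpha_\ell(x)e_\ell$ for scalars $\bar\alpha_{ik}(x)$ and $\hat\alpha_\ell(x)$ (the additive case);*

*(iii) $\Gamma$ is an integer and $\alpha_{ik}(x)=\bar\alpha_{ik}(x)e_i$ for scalars $\bar\alpha_{ik}(x)$ (the decomposable case).*

*Proof.* Fix $x$. As in (6), we are given an affine $L\le\sum_iF_i$ on $\mathcal U_\pm$. We must find affine functions $y_i\le F_i$ with $\sum_iy_i\ge L$ on $\mathcal U_\pm$.

**Condition (i).** The set $\mathcal U_\pm$ is a simplex, so Proposition 5 applies.

**Condition (iii).** Here $F_i=f_i(\zeta_i)$ with $f_i$ concave. Set

$$y_i:=(1-\zeta_i^+-\zeta_i^-)f_i(0)+\zeta_i^+f_i(1)+\zeta_i^-f_i(-1).$$

Concavity gives $y_i\le F_i$, with equality at the 0/1 points of $\mathcal U_\pm$. It therefore suffices to show that every vertex of $\mathcal U_\pm$ is such a point.

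The set $\mathcal U_\pm$ is a hyperplane section of a product of triangles. Each of its vertices is either a vertex of the product or lies on an edge whose ends are strictly on opposite sides of the hyperplane. The second case cannot occur, because the budgets used at the two ends of an edge are integers that differ by at most one.

**Condition (ii).** Now $\zeta^++\zeta^-=\mathbf 1$. Parametrize $\mathcal U_\pm$ by $\theta\in[0,1]^n$, taking $\theta_\ell:=\zeta^+_\ell$ if $\hat\alpha_\ell(x)\ge0$ and $\theta_\ell:=\zeta^-_\ell$ otherwise. Then $\hat\alpha_\ell\zeta_\ell=|\hat\alpha_\ell|(2\theta_\ell-1)$. As a function of $\theta$, each $F_i$ is thus $f_i(a_i^T\theta)$, with $f_i$ concave on $\mathbb R$ and $a_i\ge0$.

For an ordering $\sigma$ of the coordinates, let $p_0:=0$ and $p_k:=e_{\sigma(1)}+\dots+e_{\sigma(k)}$. The affine function that agrees with $F_i$ at $p_0,\dots,p_n$ is

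$$y_i^\sigma(\theta):=F_i(0)+\sum_{k=1}^n\theta_{\sigma(k)}\big(F_i(p_k)-F_i(p_{k-1})\big).$$

We claim that $y^\sigma_i\le F_i$ on the whole cube. Move from $0$ to $\theta$ one coordinate at a time, in the order $\sigma$. Step $k$ raises the argument of $f_i$ by $\tau a$, where $\tau:=\theta_{\sigma(k)}\in[0,1]$ and $a:=a_{i,\sigma(k)}\ge0$. It starts from some value $S\le S':=a_i^Tp_{k-1}$. By concavity,

$$f_i(S+\tau a)-f_i(S)\ \ge\ \tau\big(f_i(S+a)-f_i(S)\big)\ \ge\ \tau\big(f_i(S'+a)-f_i(S')\big).$$

Summing over $k$ proves the claim.

Given $\theta$, let $\sigma$ sort its coordinates in nonincreasing order. Then $\theta$ is a convex combination of $p_0,\dots,p_n$. The affine function $\sum_iy_i^\sigma-L$ is nonnegative at these points, and hence at $\theta$. By the minimax theorem, there are convex weights $\lambda_\sigma$ such that $\sum_\sigma\lambda_\sigma\sum_iy_i^\sigma\ge L$ on the whole cube. The functions $y_i:=\sum_\sigma\lambda_\sigma y_i^\sigma$ are as required. □

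The average over orderings only establishes existence. When $\Psi$ is constant, an optimal affine rule is still computed from the usual linear programming counterpart of (2) or (4).
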